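\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sol}{Sol}

\begin{document}

\title{The nonnegative solutions of multilinear systems with nonsingular $\M$-tensors: classification and exact error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multilinear system with a nonsingular $\M$-tensor of order $m\ge3$ can have many nonnegative solutions when its nonnegative right-hand side has zero entries. We determine all of these solutions, and the exact order of the error that a small residual permits. Both depend only on the zero pattern of the data. The solutions correspond to explicitly described index sets, and they can form any finite lattice. The largest error of a nonnegative point with residual at most $t$ is of exact order $t^\theta$, where $\theta$ is a rational number given by a min-plus system. If the right-hand side has $z$ zeros, then $\theta\ge(m-1)^{-z}$, and this is sharp. For symmetric tensors, $\theta\ge1/(m-1)$ in every dimension, and the supports of all solutions can be listed with polynomial delay. For general tensors, uniqueness can be decided in polynomial time, but the existence of a third solution is NP-complete and $\theta$ is NP-hard to approximate.
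\end{abstract}

\section{Introduction}\label{s1}

Let $\mathbb{T}_{m,n}$ be the set of real tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ with indices in $[n]:=\{1,\dots,n\}$. We always take $m\ge3$. For $x\in\mathbb{C}^n$, the vector $\A x^{m-1}$ has the entries
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[n].
\]
A complex number $\lambda$ is an eigenvalue of $\A$ if some $x\ne0$ satisfies $(\A x^{m-1})_i=\lambda x_i^{m-1}$ for all $i$. The largest modulus of an eigenvalue is written $\rho(\A)$, and the identity tensor is written $\mathcal I$.

\begin{definition}[\cite{DQW13,ZQZ14}]
A tensor without positive off-diagonal entries is a \emph{$\mathcal Z$-tensor}. It is a \emph{nonsingular $\M$-tensor} if it equals $s\mathcal I-\mathcal B$ with $\mathcal B\ge0$ and $s>\rho(\mathcal B)$.
\end{definition}

We study the multilinear system
\begin{equation}\label{mle}
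F(x):=\A x^{m-1}-b=0,\qquad x\ge0,
\end{equation}
where $\A$ is a nonsingular $\M$-tensor and $b\ge0$ is nonzero. Its solution set is denoted by $\Sol$. For $b>0$ there is exactly one solution \cite{DW16}, and efficient solvers are available \cite{DW16,Han17,HLQZ18}.

Much less is known when $b$ has zeros, which is the case relevant to sparse solutions. A solution exists but need not be unique \cite{GLQX15}. There is a minimal solution \cite{LQX17} and a maximal one \cite{LGW18}. Bai, He, Ling and Zhou \cite{BHLZ} designed a nonnegativity preserving algorithm (NPA) that converges to some solution. In their experiments, different solvers reached small residuals at points with different zero patterns and visibly different accuracy. Li, Guan and Xu \cite{LGX20,LXG21} linked solutions with zero entries to the reducibility of $\A$ and developed Newton methods for a reduced system. Guo \cite{Guo22} gave iterations for the two extremal solutions, and an example with $2^{n/2}$ solutions. These results do not describe the solutions between the two extremes. Nor do they say what a small residual implies, and the following example shows that it may imply very little.

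\begin{example}\label{chain}
Let $n=z+1\ge2$ and consider
\[
x_i^{m-1}-x_{i+1}x_n^{m-2}=0\quad(1\le i<z),\qquad x_z^{m-1}=0,\qquad x_n^{m-1}=1.
\]
The left-hand sides are positive at $(1,\dots,1,\frac12)^\top$, so the tensor is a nonsingular $\M$-tensor by Theorem~\ref{dqw} below. The only nonnegative solution is $(0,\dots,0,1)^\top$. The point with $x_n=1$ and $x_i=t^{(m-1)^{-(z-i+1)}}$ for $i\le z$ misses the $z$-th equation by $t$ and satisfies all the others. For $m=3$, $n=9$ and the usual tolerance $t=10^{-10}$, it has $x_1>0.9$.
\end{example}

We therefore ask what the solutions of \eqref{mle} are, how far a point with a small residual can be from all of them, and which parts of this information can be computed efficiently. The second question concerns
\[
\Delta(t):=\max\{\dist(x,\Sol):\ x\ge0,\ \|F(x)\|\le t\}.
\]
By the \emph{pattern} of \eqref{mle} we mean the list of monomials that occur in each equation. Our results can be summarized as follows.

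\begin{theorem}\label{main}
Suppose that $b$ has $z$ zero entries.
\begin{description}
\item[\rm(i)] A solution is determined by its support, and the supports that occur are the admissible sets of the pattern (Definition~\ref{adm}). The solutions form a lattice with at most $2^z$ elements. Every finite lattice arises from some system of order $m$.
\item[\rm(ii)] There are constants $c,C>0$ such that $ct^\theta\le\Delta(t)\le Ct^\theta$ for all small $t>0$. The exponent $\theta$ is the rational number \eqref{theta}, which depends only on the pattern. It satisfies $\theta\ge(m-1)^{-z}$, with equality in Example~\ref{chain}.
\item[\rm(iii)] If $\A$ is symmetric, then $\theta\in\{1,\frac12,\dots,\frac1{m-1}\}$, and the supports of all solutions can be listed with polynomial delay.
\item[\rm(iv)] For general $\A$, one can decide in polynomial time whether the solution is unique, and compute $\theta$ if it is. However, it is NP-complete to decide whether there are at least three solutions. It is NP-hard to distinguish $\theta\ge(m-1)^{-n/4}$ from $\theta\le(m-1)^{-3n/4}$.
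\end{description}
\end{theorem}

The closest earlier result to part (i) is the criterion of Hu and Qi \cite{HQ16} for a nonnegative tensor to have a positive Perron vector. After homogenization it decides whether a solution with one prescribed support exists. Our Lemma~\ref{exist} follows their use of subsolutions and supersolutions, and adds the uniform bounds needed for part (ii). A similar path condition defines the weakly chained diagonally dominant tensors of \cite{AB19}. As for part (ii), general polynomial systems satisfy H\"older error bounds whose exponents depend only on the degree and the dimension \cite{Kol99,LMP15}. Those exponents are exponentially small in $n$, and chains like Example~\ref{chain} are the classical reason. Here we obtain the exact exponent of each individual system. Reading leading exponents from min-plus equations is a standard idea; see \cite{ABG98} for Perron vectors of matrices. Such equations have spurious solutions in our setting, and the main step is to identify exactly those that come from approximate solutions of \eqref{mle}.

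Section~\ref{s2} contains the tools. We classify the solutions in Section~\ref{s3} and prove the error bounds in Section~\ref{s4}. Section~\ref{s5} gives the algorithms and the hardness results. Section~\ref{s6} applies the theory to examples, including NPA, and Section~\ref{s5b} concludes.

We write $d:=m-1\ge2$ and $P:=\{i:b_i>0\}$. The norm $\|\cdot\|$ is the maximum norm, $e_i$ is the $i$-th unit vector, and $\supp x:=\{i:x_i\ne0\}$. Inequalities between vectors are componentwise, and index sets as subscripts select subvectors and submatrices. For $\alpha\in\mathbb{Z}^n_{\ge0}$ and $K\subseteq[n]$, we put $x^\alpha:=\prod_jx_j^{\alpha_j}$ with $0^0=1$, $\alpha(K):=\sum_{j\in K}\alpha_j$ and $|\alpha|:=\alpha([n])$. Unless stated otherwise, a solution means a nonnegative solution.

\section{Preliminaries}\label{s2}

In this section we put \eqref{mle} in a normal form and prove three lemmas. We use only one property of nonsingular $\M$-tensors.

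\begin{theorem}[\cite{DQW13}]\label{dqw}
A $\mathcal Z$-tensor $\A$ is a nonsingular $\M$-tensor if and only if $\A v^{m-1}>0$ for some $v>0$.
\end{theorem}

Take such a $v$, substitute $v_jx_j$ for $x_j$, and divide the $i$-th equation by $a_{i\cdots i}v_i^d>0$. This preserves the pattern and the supports of solutions, and it changes distances and residuals only by bounded factors. In the proofs we may therefore assume that
\begin{equation}\label{nf}
F_i(x)=x_i^d-g_i(x),\qquad g_i(x)=\sum_{\alpha\in E_i}c_{i\alpha}x^\alpha,\qquad c_{i\alpha}>0,\qquad \sum_{\alpha\in E_i\setminus\{0\}}c_{i\alpha}\le\gamma<1 .
\end{equation}
Here $0\in E_i$ if and only if $i\in P$, and then $c_{i0}=b_i$. Every other $\alpha\in E_i$ satisfies $|\alpha|=d$ and $\alpha\ne de_i$. The pattern is the family $(E_1,\dots,E_n)$.

The pattern is \emph{symmetric} if there is a set $H$ of vectors $\eta\in\mathbb{Z}_{\ge0}^n$, called \emph{edges}, with $|\eta|=m$ and $|\supp\eta|\ge2$, such that
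\[
E_i\setminus\{0\}=\{\eta-e_i:\ \eta\in H,\ \eta_i\ge1\},\qquad i\in[n].
\]
Symmetric tensors have symmetric patterns. Every pattern is realized by a nonsingular $\M$-tensor: put $-1$ in all off-diagonal positions allowed by the pattern and $n^{d}$ on the diagonal. This tensor is symmetric if the pattern is.

\begin{definition}\label{grd}
Let $U\subseteq[n]$, and let $T_i\subseteq E_i$ for $i\in U$. The family $(T_i)_{i\in U}$ is \emph{grounded} if for every nonempty $K\subseteq U$ there are $i\in K$ and $\alpha\in T_i$ with $\alpha(K)<d$.
\end{definition}

Equivalently, $U$ has an ordering $i_1,\dots,i_r$ and there are $\alpha^k\in T_{i_k}$ such that
\begin{equation}\label{order}
\alpha^k(\{i_k,\dots,i_r\})<d,\qquad k=1,\dots,r.
\end{equation}
To obtain the ordering, apply the definition to $U$, then to $U\setminus\{i_1\}$, and so on. For the converse, use the first element of $K$ in the ordering. In particular, every grounded family contains a grounded family of singletons.

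\begin{lemma}\label{nec}
Let $U\subseteq[n]$ and $T_i\subseteq E_i$ for $i\in U$. Suppose that $\xi\ge0$ satisfies
\[
\xi_i^d=\sum_{\alpha\in T_i}c_{i\alpha}\xi^\alpha>0,\qquad i\in U.
\]
Then $(T_i)_{i\in U}$ is grounded.
\end{lemma}

\begin{proof}
Otherwise there is a nonempty $K\subseteq U$ with $\alpha(K)=d$ for all $i\in K$ and $\alpha\in T_i$. If $i$ maximizes $\xi_i$ over $K$, then \eqref{nf} gives $\xi_i^d\le\gamma\xi_i^d$, which is impossible.
\end{proof}

The converse holds with bounds that do not depend on the size of the terms outside the family.

\begin{lemma}\label{exist}
Let $(T_i)_{i\in U}$ be grounded. There are constants $0<\delta\le1\le R$ with the following property. For all numbers $\lambda_{i\alpha}\in[0,1]$ with $\lambda_{i\alpha}=1$ for $\alpha\in T_i$, the system
\[
\xi_i^d=\sum_{\alpha\in E_i}\lambda_{i\alpha}c_{i\alpha}\xi^\alpha\quad(i\in U),\qquad \xi_i=1\quad(i\notin U)
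\]
has a solution in $[\delta,R]^n$.
\end{lemma}

\begin{proof}
Write the system as $\xi=\Phi(\xi)$ by taking $d$-th roots. The map $\Phi$ is continuous and order preserving on $\R^n_+$. Choose $R\ge1$ with $\|b\|+\gamma R^d\le R^d$. Then $\overline\xi:=(R,\dots,R)^\top$ satisfies $\Phi(\overline\xi)\le\overline\xi$.

Take an ordering as in \eqref{order}. Put $h_{i_k}:=1-(2d)^{-k}$, and $h_j:=0$ for $j\notin U$. All entries of $h$ lie in $[0,1]$, and those outside $\{i_k,\dots,i_r\}$ are at most $1-(2d)^{1-k}$. Hence
\[
\alpha^k\cdot h\le(d-1)+1-(2d)^{1-k}<d-\tfrac12(2d)^{1-k}=dh_{i_k}.
\]
We can therefore choose $\delta\in(0,1]$ with $c_{i_k\alpha^k}\,\delta^{\alpha^k\cdot h}\ge\delta^{dh_{i_k}}$ for all $k$. The vector with entries $\underline\xi_j:=\delta^{h_j}\in[\delta,1]$ then satisfies $\Phi(\underline\xi)\ge\underline\xi$. The iterates of $\Phi$ starting at $\overline\xi$ decrease and stay above $\underline\xi$, so they converge to a fixed point in $[\delta,R]^n$. Neither $\delta$ nor $R$ depends on the numbers $\lambda_{i\alpha}$.
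\end{proof}

The next lemma is the usual maximum ratio argument, adapted to vectors with zeros.

\begin{lemma}\label{comp}
If $x,y\ge0$ satisfy $F(x)\le0\le F(y)$ and $\supp x\subseteq\supp y$, then $x\le y$.
\end{lemma}

\begin{proof}
Suppose that $\tau:=\max_{i\in\supp x}x_i/y_i>1$, and let $K$ be the set of maximizers. We have $x^\alpha\le\tau^dy^\alpha$ whenever $|\alpha|\le d$. For $i\in K$ it follows that
\[
x_i^d\le g_i(x)\le\tau^dg_i(y)\le\tau^dy_i^d=x_i^d .
\]
Thus $x_i^d=g_i(x)$, and $x^\alpha=\tau^dy^\alpha$ for every $\alpha\in E_i$. If $x^\alpha>0$, the last equality forces $\alpha(K)=d$. So the sets $T_i:=\{\alpha\in E_i:x^\alpha>0\}$, $i\in K$, do not form a grounded family. This contradicts Lemma~\ref{nec}.
\end{proof}

Finally, we recall two standard facts of real algebraic geometry.

\begin{theorem}[\cite{BPR06,vdD98}]\label{sa}
\leavevmode
\begin{description}
\item[\rm(i)] If $W\subseteq(0,1)\times\R^n$ is semialgebraic and projects onto $(0,1)$, then there is a semialgebraic map $t\mapsto x(t)$ with $(t,x(t))\in W$ for all $t\in(0,1)$.
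\item[\rm(ii)] A semialgebraic function $f:(0,1)\to\R$ either vanishes for all small $t$, or satisfies $f(t)=\xi t^q(1+o(1))$ as $t\downarrow0$ for some $\xi\ne0$ and $q\in\mathbb{Q}$.
\end{description}
\end{theorem}

We call $q$ the \emph{order} of $f$ and $\xi$ its \emph{leading coefficient}. If $f$ vanishes for small $t$, we set $q=\infty$ and $\xi=0$. We use the convention $0\cdot\infty=0$.

\section{Classification of the Solutions}\label{s3}

In this section we prove Theorem~\ref{main}(i). For $S\subseteq[n]$, let $E_i(S):=\{\alpha\in E_i:\supp\alpha\subseteq S\}$. Let $G_S$ be the digraph on $S$ with an arc $i\to j$ whenever $j\in\supp\alpha$ for some $\alpha\in E_i(S)$.

\begin{definition}\label{adm}
A set $S\subseteq[n]$ is called
\begin{description}
\item[\rm(i)] \emph{closed} if $E_i(S)=\emptyset$ for all $i\notin S$ (in particular, $P\subseteq S$);
\item[\rm(ii)] \emph{grounded} if every vertex of $G_S$ has a path in $G_S$, possibly of length zero, to a vertex of $P$;
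\item[\rm(iii)] \emph{admissible} if it is closed and grounded.
\end{description}
\end{definition}

The set $S$ is grounded if and only if the family $(E_i(S))_{i\in S}$ is grounded. Indeed, a nonempty $K\subseteq S$ violates Definition~\ref{grd} exactly when it misses $P$ and no arc of $G_S$ leaves it.

\begin{theorem}\label{class}
The support of every solution is admissible. Every admissible set $S$ is the support of exactly one solution $x^S$, and $x^S\le x^T$ if and only if $S\subseteq T$. Moreover, $[F'(x^S)]_{SS}$ is nonsingular.
\end{theorem}

\begin{proof}
Let $x$ be a solution with support $S$. For $i\notin S$ we have $g_i(x)=0$, so $S$ is closed. It is grounded by Lemma~\ref{nec}.

Conversely, let $S$ be admissible. Apply Lemma~\ref{exist} with $U=S$, $T_i=E_i(S)$, and $\lambda_{i\alpha}=0$ for $\alpha\notin T_i$. Keep the entries of $\xi$ on $S$ and replace the others by zero. The equations indexed by $S$ hold by construction, and the others hold because $S$ is closed. Uniqueness and the statement on the order follow from Lemma~\ref{comp}.

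Let $x=x^S$, and suppose that $(x_ju_j)_{j\in S}$ is a nonzero null vector of $[F'(x)]_{SS}$. After a change of sign, $\mu:=\max_ju_j>0$. For $i\in S$ we have
\[
du_i=\sum_{\alpha\in E_i(S)}\frac{c_{i\alpha}x^\alpha}{x_i^d}\,\alpha\cdot u ,
\]
and the weights on the right are positive with sum one. Let $K:=\{j\in S:u_j=\mu\}$. Then $\alpha\cdot u\le d\mu$, with equality only if $\alpha(K)=d$. Hence $\alpha(K)=d$ for all $i\in K$ and $\alpha\in E_i(S)$, although $S$ is grounded. This is a contradiction.
\end{proof}

For positive solutions, the last assertion is stated in \cite[Theorem 2.10]{LGX20}. Theorem~\ref{class} also shows that \eqref{mle} never has two positive solutions.

Let $\cl(S)$ be the smallest closed set containing $S$. It is found by repeatedly adding to $S$ an index $i$ with $E_i(S)\ne\emptyset$. Such an index belongs to $P$ or has an arc into $S$. Therefore
\begin{equation}\label{closure}
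S\text{ is grounded}\quad\Longrightarrow\quad\cl(S)\text{ is admissible}.
\end{equation}

\begin{theorem}\label{lattice}
The set $\Sol$, ordered componentwise, is a lattice with at most $2^z$ elements, and this bound is attained for all $0\le z<n$. For every $m\ge3$, every nonempty finite lattice $L$ is isomorphic to $\Sol$ for some symmetric nonsingular $\M$-tensor in $\mathbb{T}_{m,|L|}$ and some unit vector $b$.
\end{theorem}

\begin{proof}
A union of grounded sets is grounded. By \eqref{closure}, the admissible sets have the least element $\cl(\emptyset)$ and the joins $\cl(S\cup T)$. As there are finitely many, they form a lattice. They all contain $P$, so their number is at most $2^z$.

For a symmetric pattern, $S$ is closed if and only if $P\subseteq S$ and no edge satisfies $\eta([n]\setminus S)=1$. Fix $o\in P$ and take the edges $2e_i+(m-2)e_o$ for $i\notin P$. Then every superset of $P$ is admissible, so the bound is attained.

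Now use the elements of $L$ as indices. Let $o$ be the least element, put $b=e_o$, and take the edges
\begin{equation}\label{edges}
2e_i+e_j+(m-3)e_o\quad(j<i),\qquad e_i+e_j+e_{i\vee j}+(m-3)e_o\quad(i,j\text{ incomparable}).
\end{equation}
For $S\ni o$, the condition imposed by the edges of the first kind says that $S$ is a down-set. For a down-set, the condition imposed by the second kind says that $S$ is closed under joins. So the closed sets are the sets $\{j:j\le i\}$, $i\in L$. Each of them is grounded, because the edge $2e_j+(m-2)e_o$ gives an arc $j\to o$ for $j\ne o$. Theorem~\ref{class} completes the proof.
\end{proof}

\section{Exact Error Bounds}\label{s4}

In this section we describe the points with residual $O(t)$ through the orders of magnitude $t^{w_i}$ of their entries. For $w\in[0,1]^n$, put
\[
\mu_i(w):=\min_{\alpha\in E_i}\alpha\cdot w,\qquad U(w):=\{i:dw_i<1\},\qquad T_i(w):=\{\alpha\in E_i:\alpha\cdot w=dw_i\},
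\]
with $\mu_i(w)=\infty$ if $E_i=\emptyset$. Thus $U(w)$ indexes the equations whose diagonal term is much larger than the residual, and $T_i(w)$ lists the terms of the same size as the diagonal term.

\begin{definition}\label{bal}
A vector $w\in[0,1]^n$ is \emph{balanced} if
\begin{description}
\item[\rm(B1)] $\min\{1,dw_i\}=\min\{1,\mu_i(w)\}$ for all $i\in[n]$;
\item[\rm(B2)] the family $(T_i(w))_{i\in U(w)}$ is grounded.
\end{description}
Its \emph{zero set} is $\{i:w_i=0\}$.
\end{definition}

The zero set $S$ of a balanced vector is admissible. Indeed, it is closed by (B1), and it is grounded by (B2) because $T_i(w)=E_i(S)$ for $i\in S$. Conversely, if $S$ is admissible, then the vector equal to $0$ on $S$ and to $1$ elsewhere is balanced. For admissible $S$ we define
\begin{equation}\label{theta}
\theta_S:=\min\{w_i:\ w\text{ is balanced with zero set }S,\ i\notin S\},\qquad \theta:=\min_{S\text{ admissible}}\theta_S,
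\end{equation}
with $\theta_S:=1$ if $S=[n]$. These numbers depend only on the pattern.

\begin{lemma}\label{gap}
\leavevmode
\begin{description}
\item[\rm(i)] Let $w$ be balanced and have an entry $s\in(0,1/d)$. Then there are $i$ with $w_i=s$, $\alpha\in T_i(w)$ and $j\in\supp\alpha$ such that $s<w_j\le ds$.
\item[\rm(ii)] The minimum defining $\theta_S$ is attained and rational, and $\theta_S\ge d^{-(n-|S|)}$.
\end{description}
\end{lemma}

\begin{proof}
(i). Apply (B2) to $K=\{i:w_i=s\}$. We obtain $i\in K$ and $\alpha\in T_i(w)$ with $\alpha(K)<d$. Since $\alpha\cdot w=ds>0$, we have $|\alpha|=d$. So $ds$ is a sum of $d$ entries of $w$ that are not all equal to $s$. One of them lies in $(s,ds]$.

(ii). Let $w$ be balanced with zero set $S\ne[n]$, and let $s_1$ be its least positive entry. By (i), there are entries $s_1<\dots<s_r$ with $s_{k+1}\le ds_k$ and $s_r\ge1/d$. Hence $s_1\ge d^{-r}\ge d^{-(n-|S|)}$.

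For $U\subseteq[n]$ and a grounded family of singletons $(\{\alpha^i\})_{i\in U}$, consider the rational polytope of all $w\in[0,1]^n$ with
\[
dw_i=\alpha^i\cdot w\le\min\{1,\mu_i(w)\}\quad(i\in U),\qquad dw_i\ge1,\quad\mu_i(w)\ge1\quad(i\notin U).
\]
Its points are balanced, because they satisfy $U(w)\subseteq U$. Every balanced $w$ lies in such a polytope with $U=U(w)$, by the observation after \eqref{order}. By the bound just proved, the zero set equals $S$ exactly when $w_S=0$ and $w_i\ge d^{-n}$ for $i\notin S$. So $\theta_S$ is the least of the values of finitely many rational linear programs with compact feasible sets.
\end{proof}

The next two lemmas show that balanced vectors capture the approximate solutions in both directions.

\begin{lemma}\label{down}
Let $x(t)\ge0$ be a bounded semialgebraic curve with $\|F(x(t))\|=O(t)$ as $t\downarrow0$, and let $q_i$ be the order of $x_i(t)$. Then the vector with entries $w_i:=\min\{1,q_i\}$ is balanced.
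\end{lemma}

\begin{proof}
Boundedness gives $q\ge0$. The terms of $g_i(x(t))$ are nonnegative, so this function has order $\min_{\alpha\in E_i}\alpha\cdot q$. It differs from $x_i(t)^d$ by $O(t)$. Hence the two functions have the same order, unless both orders are at least one. Since $\min\{1,\alpha\cdot q\}=\min\{1,\alpha\cdot w\}$ for every $\alpha\in\mathbb{Z}^n_{\ge0}$, this proves (B1).

Let $\xi_j\ge0$ be the leading coefficient of $x_j(t)$. For $i\in U(w)$, divide $F_i(x(t))=O(t)$ by $t^{dw_i}$ and let $t\downarrow0$. We obtain $\xi_i^d=\sum_{\alpha\in T_i(w)}c_{i\alpha}\xi^\alpha$ with $\xi_i>0$. Now (B2) follows from Lemma~\ref{nec}.
\end{proof}

\begin{lemma}\label{up}
Let $w$ be balanced. There are constants $\delta,R,C>0$ such that for every $t\in(0,1]$ some point $x(t)$ satisfies
\[
\|F(x(t))\|\le Ct\qquad\text{and}\qquad\delta t^{w_i}\le x_i(t)\le Rt^{w_i}\quad(i\in[n]).
\]
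\end{lemma}

\begin{proof}
For $i\in U(w)$ and $\alpha\in E_i$, put $\lambda_{i\alpha}:=t^{\alpha\cdot w-dw_i}$. By (B1) these numbers lie in $(0,1]$, and they equal one for $\alpha\in T_i(w)$. By (B2), Lemma~\ref{exist} provides a solution $\xi(t)\in[\delta,R]^n$ with $\delta$ and $R$ independent of $t$. Put $x_i(t):=t^{w_i}\xi_i(t)$. Then $F_i(x(t))=0$ for $i\in U(w)$. For $i\notin U(w)$ we have $dw_i\ge1$ and $\mu_i(w)\ge1$, so every term of $F_i(x(t))$ is $O(t)$.
\end{proof}

Evaluating $F_i$ at an index $i$ where $x\ge0$ is largest gives
\begin{equation}\label{coer}
\|F(x)\|\ge(1-\gamma)\|x\|^d-\|b\|.
\end{equation}
So the sets $X(t):=\{x\ge0:\|F(x)\|\le t\}$ are compact, and they decrease to $\Sol$ as $t\downarrow0$. Fix $r>0$ smaller than half the distance between any two solutions, and put
\[
\Delta_S(t):=\max\{\|x-x^S\|:\ x\in X(t),\ \|x-x^S\|\le r\}.
\]
Then $\Delta_S(t)\to0$ as $t\downarrow0$, and $\Delta(t)=\max_S\Delta_S(t)$ for small $t$.

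\begin{theorem}\label{eb}
There are constants $c,C>0$ such that, for all admissible $S$ and all small $t>0$,
\[
ct^{\theta_S}\le\Delta_S(t)\le Ct^{\theta_S}.
\]
Consequently $ct^\theta\le\Delta(t)\le Ct^\theta$ for small $t$. Moreover, for some $C'>0$,
\begin{equation}\label{global}
\dist(x,\Sol)\le C'\begin{cases}\|F(x)\|^{\theta}&\text{if }\|F(x)\|\le1,\\ \|F(x)\|^{1/d}&\text{if }\|F(x)\|>1,\end{cases}\qquad\text{for all }x\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $S$, and let $Z:=[n]\setminus S$ and $J:=F'(x^S)$. We have
\[
F_S(x)=J_{SS}(x-x^S)_S+J_{SZ}x_Z+O(\|x-x^S\|^2),
\]
and $J_{SS}$ is nonsingular by Theorem~\ref{class}. Hence, for $x$ near $x^S$,
\begin{equation}\label{lin}
\|x-x^S\|\le C_1\bigl(\|x_Z\|+\|F(x)\|\bigr).
\end{equation}
By Theorem~\ref{sa}(i), there is a semialgebraic curve $x(t)$ that attains the maximum in $\Delta_S(t)$. It tends to $x^S$, so the balanced vector of Lemma~\ref{down} has zero set $S$. Thus $x_i(t)=O(t^{\theta_S})$ for $i\in Z$. Since $\theta_S\le1$, the upper bound follows from \eqref{lin}.

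If $Z=\emptyset$, then $x^S+cte_1\in X(t)$ for small $c$ and $t$, which gives the lower bound. Otherwise, take a balanced $w$ with zero set $S$ and an index $i\in Z$ with $w_i=\theta_S$. Let $x(t)$ be given by Lemma~\ref{up}, with residual at most $C_2t$. These points are bounded, and each of their limit points as $t\downarrow0$ is a solution with support $S$. Hence $x(t)\to x^S$ by Theorem~\ref{class}. For small $t$ we get $\Delta_S(C_2t)\ge x_i(t)\ge\delta t^{\theta_S}$, which is the lower bound.

The bounds on $\Delta$ follow by taking the maximum over $S$. They give \eqref{global} for residuals below some $t_0>0$, and \eqref{coer} gives it for residuals at least $t_0$.
\end{proof}

Since $|S|\ge n-z$, Lemma~\ref{gap} gives $\theta\ge d^{-z}$. In Example~\ref{chain} we have $\Delta(t)\ge t^{d^{-z}}$, so equality holds there. This proves Theorem~\ref{main}(ii).

For symmetric patterns the exponents have a closed form. For admissible $S$ and $j\notin S$, put
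\[
\kappa_j(S):=\min\Bigl(\{d\}\cup\bigl\{\alpha_j:\ \alpha\in E_i(S\cup\{j\}),\ i\notin S\bigr\}\Bigr).
\]
As $S$ is closed, $\kappa_j(S)\in\{1,\dots,d\}$.

\begin{theorem}\label{sym}
If the pattern is symmetric and $S\ne[n]$ is admissible, then
\[
\theta_S=\frac1{\max_{j\notin S}\kappa_j(S)} .
\]
In particular, every symmetric pattern has $\theta\in\{1,\frac12,\dots,\frac1d\}$.
\end{theorem}

\begin{proof}
Let $w$ be balanced with zero set $S$. Suppose that it has an entry $s\in(0,1/d)$, and take $i,\alpha,j$ from Lemma~\ref{gap}(i). By symmetry, $\beta:=\alpha+e_i-e_j$ belongs to $E_j$. Then
\[
\mu_j(w)\le\beta\cdot w=ds+s-w_j<ds<\min\{1,dw_j\},
\]
which contradicts (B1). Therefore
\begin{equation}\label{symc}
dw_i\ge1\quad\text{and}\quad\alpha\cdot w\ge1\qquad\text{for all }i\notin S,\ \alpha\in E_i .
\end{equation}
This implies $w_j\ge1/\kappa_j(S)$ for all $j\notin S$.

Conversely, fix $j\notin S$. Let $w$ be $0$ on $S$, $1/\kappa_j(S)$ at $j$, and $1$ elsewhere. It satisfies \eqref{symc}, so $U(w)=S$. Since $S$ is grounded, $w$ is balanced.
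\end{proof}

\begin{remark}
The set $\Sol$ is also the solution set of the tensor complementarity problem $\min\{x,F(x)\}=0$ \cite{LQX17}. Since $F_i(x)\le x_i^d$, the quantities $|\min\{x_i,F_i(x)\}|$ and $|F_i(x)|$ agree up to a constant factor on bounded subsets of $\R^n_+$. Hence $\theta_S$ is also the exact local exponent on $\R^n_+$ for the natural residual of that problem.
\end{remark}

\section{Algorithms and Complexity Analysis}\label{s5}

In this section the order $m$ is fixed, and the input is the list of nonzero entries of $\A$ and $b$. The tensor is assumed to be a nonsingular $\M$-tensor. The algorithms read only the pattern, and they represent a solution by its support.

\begin{remark}\label{jac}
Given an admissible $S$, the proof of Lemma~\ref{exist} shows how to compute $x^S$. In the normal form \eqref{nf}, start with a large constant on $S$ and zero elsewhere. Then the iteration $x_i\leftarrow g_i(x)^{1/d}$ decreases to $x^S$. By \eqref{lin}, points near $x^S$ that vanish outside $S$ satisfy a linear error bound. So the loss of accuracy in Theorem~\ref{eb} disappears once the support has been fixed.
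\end{remark}

We first consider the largest admissible set $S_{\max}$ and the linear program
\begin{equation}\label{lp}
\max\Bigl\{\sum_{i=1}^nw_i:\ \ 0\le dw_i\le1,\ \ dw_i\le\alpha\cdot w\quad(i\in[n],\ \alpha\in E_i)\Bigr\}.
\end{equation}
In the variables $1-dw_i$, this is the standard program for the maximal probability of reaching $P$ in a Markov decision process \cite{BK08}. The actions at a state $i\notin P$ are the distributions $\alpha/d$ with $\alpha\in E_i$.

\begin{theorem}\label{lpthm}
Problem \eqref{lp} has a unique optimal solution $w^*$, and $w^*$ is the least balanced vector. Its zero set is $S_{\max}$, and $\theta_{S_{\max}}$ is its least positive entry (or $1$ if $w^*=0$). Hence one can decide in polynomial time whether \eqref{mle} has a unique solution, and compute $\theta$ in that case.
\end{theorem}

\begin{proof}
The feasible set is compact, contains $0$, and is closed under componentwise maxima. So it has a greatest element $w^*$, which is the unique optimum. If $dw_i^*<\min\{1,\mu_i(w^*)\}$, we could increase $w_i^*$. This proves (B1). Suppose that a nonempty $K\subseteq U(w^*)$ had $\alpha(K)=d$ for all $i\in K$ and $\alpha\in T_i(w^*)$. Then we could add a small positive constant to all entries in $K$ and remain feasible. This proves (B2).

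Let $w$ be balanced, and suppose that $\mu:=\max_i(w_i^*-w_i)>0$. The set $K$ of maximizers lies in $U(w)$, because $w_i<w^*_i\le1/d$ on $K$. By (B2), there are $i\in K$ and $\alpha\in T_i(w)$ with $\alpha(K)<d$. Then
\[
d\mu=dw_i^*-dw_i\le\alpha\cdot(w^*-w)<d\mu,
\]
a contradiction. So $w^*\le w$. Every admissible set is the zero set of a balanced vector, and the claims on $S_{\max}$ follow. Finally, the solution is unique if and only if $\cl(\emptyset)=S_{\max}$.
\end{proof}

For a symmetric pattern with edge set $H$, Algorithm~\ref{alg} lists all supports by the classical technique of backtracking with binary branching \cite{RT75}. We say that $S$ \emph{avoids} $Y\subseteq H$ if no $\eta\in Y$ has $\supp\eta\subseteq S$.

\begin{algorithm}[!htbp]
\caption{$\textsc{List}(S,Y)$, where $S$ is admissible and avoids $Y\subseteq H$.}\label{alg}
\begin{algorithmic}[1]
\STATE Look for $\eta\in H$ such that $\supp\eta$ meets both $S$ and $[n]\setminus S$, and $S':=\cl(S\cup\supp\eta)$ avoids $Y$.
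\IF{there is no such $\eta$}
\STATE Output $S$.
\ELSE
\STATE Call $\textsc{List}(S',Y)$, and then $\textsc{List}(S,Y\cup\{\eta\})$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{list}
For a symmetric pattern, $\textsc{List}(\cl(\emptyset),\emptyset)$ outputs the support of every solution exactly once, with polynomial delay and in polynomial space. Counting the solutions is nevertheless $\#$P-complete for symmetric tensors.
\end{theorem}

\begin{proof}
Let $\mathcal F(S,Y)$ be the family of admissible sets that contain $S$ and avoid $Y$. It contains $S$. Suppose that Step 1 finds $\eta$. By symmetry, every index of $\supp\eta\setminus S$ has an arc into $S$ in $G_{S\cup\supp\eta}$. So $S'$ is admissible by \eqref{closure}, and both recursive calls are valid. Splitting the members of $\mathcal F(S,Y)$ according to whether they contain $\supp\eta$ gives the partition
\[
\mathcal F(S,Y)=\mathcal F(S',Y)\ \sqcup\ \mathcal F(S,Y\cup\{\eta\}).
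\]

Suppose now that $\mathcal F(S,Y)$ has a member $T\ne S$. A path in $G_T$ from $T\setminus S$ to $P\subseteq S$ has an arc that enters $S$. This arc comes from an edge $\eta$ whose support lies in $T$ and meets both $S$ and $T\setminus S$. As $\cl(S\cup\supp\eta)\subseteq T$, Step 1 succeeds. Thus $S$ is output only when $\mathcal F(S,Y)=\{S\}$.

No edge is selected twice along a branch of the recursion, so the depth is at most $|H|$. Each call does polynomial work, and each leaf outputs a new set. This proves the first claim.

Admissibility can be checked in polynomial time, so counting is in $\#$P. Given a finite poset, adjoin a least element $o$, put $b=e_o$, and use only the edges of the first kind in \eqref{edges}. The admissible sets then correspond to the down-sets of the poset, and hence to its antichains. Counting antichains is $\#$P-complete \cite{PB83}.
\end{proof}

Without symmetry, no such listing algorithm can be expected. We show this by encoding a monotone Boolean network in the pattern; see \cite{HK15} for related hardness results on fixed points of Boolean networks.

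\begin{theorem}\label{hard}
Fix $m\ge3$. The following statements hold even if $\A$ is strictly diagonally dominant and $b$ is a unit vector.
\begin{description}
\item[\rm(i)] It is NP-complete to decide whether \eqref{mle} has at least three solutions. So, unless $\mathrm P=\mathrm{NP}$, the supports cannot be listed in time polynomial in the sizes of the input and the output.
\item[\rm(ii)] It is NP-hard to distinguish $\theta\ge d^{-n/4}$ from $\theta\le d^{-3n/4}$.
\end{description}
\end{theorem}

\begin{proof}
(i). Three admissible sets form a certificate, so the problem is in NP. For hardness it suffices, by Section~\ref{s2}, to construct a pattern. Take a formula in conjunctive normal form with nonempty clauses $C_1,\dots,C_s$, $s\ge1$. We may assume that $\ell\vee\bar\ell$ is one of the clauses for every literal $\ell$.

The indices are $o$, $f$, $y_1,\dots,y_s$, and two indices $\ell,\ell'$ for each literal $\ell$. Put $y_0:=o$ and $E_o:=\{0\}$. A rule $i\leftarrow\{j\}$ means that $e_j+(d-1)e_o\in E_i$, and a rule $i\leftarrow\{j,k\}$ means that $e_j+e_k+(d-2)e_o\in E_i$. The set on the right is the \emph{body} of the rule. We use the rules
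\[
\ell\leftarrow\{\ell'\},\qquad \ell\leftarrow\{f\},\qquad \ell'\leftarrow\{\ell,y_s\},\qquad f\leftarrow\{\ell,\bar\ell\}
\]
for all literals $\ell$, and the rules $y_k\leftarrow\{y_{k-1},\ell\}$ for all $k\in[s]$ and $\ell\in C_k$.

We claim that a set $S\ni o$ is admissible if and only if, for every $i\ne o$,
\begin{equation}\label{fix}
i\in S\quad\Longleftrightarrow\quad\text{the body of some rule for $i$ is contained in $S$}.
\end{equation}
Admissible sets clearly have this property, and sets with this property are closed. They are also grounded. Indeed, a literal in $S$ has an arc to $o$, and every other index in $S\setminus\{o\}$ has an arc to a literal.

There are three cases in \eqref{fix}. If $f\in S$, then $S$ contains all literals, and so all indices. If $f\notin S$ and $y_s\notin S$, then $S$ contains no $\ell'$ and no literal, so $S=\{o\}$. If $f\notin S$ and $y_s\in S$, then the literals in $S$ form a satisfying assignment, and they determine $S$. Conversely, the full index set, the set $\{o\}$, and the set determined by any satisfying assignment all obey \eqref{fix}. Hence the number of solutions is two plus the number of satisfying assignments.

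(ii). Let $n_0$ be the number of indices above. Add indices $u_1,\dots,u_L$ with $L=3n_0$, so that $n=4n_0$, and add the rules
\[
u_k\leftarrow\{f\}\quad(k\le L),\qquad u_k\leftarrow\{u_{k+1},y_s\}\quad(k<L).
\]
Suppose that the formula is satisfiable, and let $S$ be the set determined by a satisfying assignment. Let $w$ be $0$ on $S$ and $1$ on the other old indices, and put $w_{u_k}:=d^{-(L-k+1)}$. Since $w_f=1$ and $w_{y_s}=0$, condition (B1) holds. To check (B2), let $K\subseteq U(w)=S\cup\{u_1,\dots,u_{L-1}\}$ be nonempty. If $K\subseteq S$, use that $S$ is grounded. Otherwise use the rule $u_k\leftarrow\{u_{k+1},y_s\}$ for the largest $k$ with $u_k\in K$. Thus $w$ is balanced, and $\theta\le d^{-L}$.

Suppose that the formula is unsatisfiable, and let $w$ be balanced. The old rules do not involve the new indices, so the restriction of $w$ to the old indices is balanced for the old pattern. Its zero set is either the set of all old indices or $\{o\}$. In the first case the rules $u_k\leftarrow\{f\}$ give $w=0$. In the second case, Lemma~\ref{gap} shows that the old entries other than $w_o$ are at least $d^{-(n_0-1)}$. Every body for $u_k$ contains $f$ or $y_s$, so (B1) gives $w_{u_k}\ge d^{-n_0}$. Hence $\theta\ge d^{-n_0}$.
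\end{proof}

Theorems~\ref{sym}, \ref{lpthm}, \ref{list} and~\ref{hard} complete the proof of Theorem~\ref{main}.

\section{Examples}\label{s6}

In this section we apply the results to several concrete systems. The last example shows that the assumption $b\ge0$ is essential.

\begin{example}
The test problem of \cite{BHLZ}, taken from \cite{GLQX15}, has $\A x^3=(x_1^3-2x_1^2x_2,\ x_2^3)^\top$. For $b=(0,8)^\top$ the admissible sets are $\{2\}$ and $\{1,2\}$. For $w=(w_1,0)^\top$ with $w_1>0$, condition (B1) reads $\min\{1,3w_1\}=\min\{1,2w_1\}$, so $\theta=\theta_{\{2\}}=1/2$. For $b=(8,0)^\top$ the solution is unique, $w^*=(0,\frac13)^\top$ and $\theta=1/3$. This is consistent with the errors of order $10^{-3}$ reported in \cite{BHLZ} for a least squares solver on this problem.
\end{example}

\begin{example}
Let $G$ be a graph on $[n]$, let $s$ exceed its maximum degree, and consider
\[
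x_i^{m-2}\Bigl(sx_i-\sum_{j\sim i}x_j\Bigr)=b_i,\qquad i\in[n].
\]
Systems of this type arise from discretizing equations such as $u^{m-2}\nabla^2u=-f$ \cite{DW16}. Every superset $S$ of $P$ is closed, and it is grounded exactly when each component of the induced subgraph meets $P$. For a point source $b=e_1$, there is thus one solution for every connected set of vertices that contains $1$.
\end{example}

\begin{example}
It was suggested in \cite{BHLZ} that NPA may be a good choice when a sparse solution is wanted. Suppose that $\alpha_i=0$ for all $i$ and all $\alpha\in E_i$, as is the case for shifted Laplacian tensors of uniform hypergraphs. We show that NPA then converges to the \emph{densest} solution from every positive $x^0$ with $F(x^0)\ge0$.

By \cite[Section 3]{BHLZ}, the iterates satisfy $F(x^k)\ge0$ and converge to a solution. A positive entry $x_j^k$ can become zero only if $F_j(x^k-x_j^ke_j)\ge0$. If $j\in S_{\max}\subseteq\supp x^k$, then $E_j(S_{\max})\ne\emptyset$, so this value is negative. By induction, all iterates are positive on $S_{\max}$. Lemma~\ref{comp} gives $x^k\ge x^{S_{\max}}$, so the limit is $x^{S_{\max}}$. For instance, the system
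\[
2x_1^2-x_2x_3=1,\qquad 2x_2^2-x_1x_3=0,\qquad 2x_3^2-x_1x_2=0
\]
has the solutions $(1,0,0)^\top/\sqrt2$ and $(2,1,1)^\top/\sqrt7$, and such a run of NPA finds the second. The sparsest solution is obtained from Remark~\ref{jac} with $S=\cl(\emptyset)$.
\end{example}

\begin{example}
If $b$ may have negative entries, there can be exponentially many solutions with the same support. Let $n\ge3$ and
\[
p(s):=\prod_{j=1}^d(s-j)=s^d+\sum_{k=0}^{d-1}p_ks^k,\qquad K:=\max_k|p_k|,\qquad N:=nd .
\]
With $\sigma:=x_1+\dots+x_{n-1}$, consider
\begin{align*}
x_i^d+\sum_{k=1}^{d-1}\bigl(p_kx_i^k-K\sigma^k\bigr)x_n^{d-k}&=-p_0-K\sum_{k=1}^{d-1}N^k\qquad(1\le i\le n-2),\\
\varepsilon x_{n-1}^d-\sigma x_n^{d-1}&=-N,\\
x_n^d&=1 .
\end{align*}
All off-diagonal terms have nonpositive coefficients and contain $x_n$. So for $\varepsilon>0$ the tensor is a nonsingular $\M$-tensor, by Theorem~\ref{dqw} with $v=(1,\dots,1,v_n)^\top$ and $v_n$ small. For $\varepsilon=0$ and $x\ge0$, the system reduces to $x_n=1$, $\sigma=N$ and $p(x_i)=0$ for $i\le n-2$. It has $d^{n-2}$ positive solutions. At each of them, the Jacobian in the coordinates $x_n,\sigma,x_1,\dots,x_{n-2}$ is triangular and nonsingular, after reordering the equations. By the implicit function theorem, they all persist for small $\varepsilon>0$.

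This count is within a factor $d$ of the maximum for any nonzero real $b$. Indeed, in the normal form \eqref{nf} the leading forms have no common nonzero complex zero, as one sees from an entry of largest modulus. By B\'ezout's theorem there are at most $d^n$ complex solutions. They fall into orbits of size $d$ under the $d$-th roots of unity, and each orbit contains at most one nonnegative vector.
\end{example}

\section{Conclusion}\label{s5b}

For a nonsingular $\M$-tensor and a nonnegative right-hand side, the zero pattern determines the lattice of nonnegative solutions and the exact error exponent at each of them. Symmetry places no restriction on the lattice. It does make the exponent independent of the dimension, in the sense that $\theta\ge1/(m-1)$, and it allows efficient enumeration. For nonsymmetric tensors the first property fails, and so does the second unless $\mathrm P=\mathrm{NP}$. In computations one should therefore choose the support from the pattern before iterating, since neither a small residual nor a threshold on the entries identifies it reliably. Our error bounds concern nonnegative points, and their constants are not explicit. Estimating these constants and treating singular $\M$-tensors are left open.

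\end{document}
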